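# Strongly increasing auxiliary functions for vector optimization in weakly compactly generated spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The external penalty method of Fukuda, Graña Drummond and Raupp reaches Pareto points by means of a strongly increasing auxiliary function. For a general ordering cone, the classical source of such functions is a strictly positive linear functional, which need not exist in a nonseparable space. We prove that every closed convex pointed cone in a subspace of a weakly compactly generated Banach space, and so in any reflexive space, admits a Lipschitz, subadditive, strongly increasing function. This fails in $\ell_1(\omega_1)$. We also show that a Banach space is superreflexive if and only if all its closed convex pointed cones admit functions that increase uniformly on the unit ball. In a Hilbert space there is always a $1$-Lipschitz function that registers each improvement of size $\varepsilon\le1$ inside the unit ball by at least $c\,\varepsilon^4e^{-\pi/\varepsilon}$. The constant $c$ depends neither on the cone nor on the dimension, and $\pi$ is optimal. These results extend the penalty method to vector optimization in such spaces. For compact feasible sets, we prove that a continuous one-parameter family of strong auxiliary functions can retrieve the whole efficient frontier if and only if the frontier is $\sigma$-compact.

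**Keywords:** Vector optimization, external penalty method, strongly increasing function, scalar representation, superreflexive space.

**AMS subject classifications:** 90C29, 90C48, 46B40, 46B26.

## 1 Introduction

Many methods for vector optimization minimize the composition of the objective with a real-valued function. The minimizers are efficient for every problem exactly when this function is strongly increasing. Following the scalar method of Zangwill [22] and the multiobjective one of White [20], Fukuda, Graña Drummond and Raupp [6] built an external penalty method on such auxiliary functions, for $\mathbb R^m$ with the componentwise order. They closed their paper by asking for an extension to vector optimization, and for conditions under which a family of auxiliary functions yields the whole frontier.

The obstacle to the extension is the existence of the auxiliary function. In a separable Banach space, a theorem of Krein and Rutman gives a continuous linear functional that is strictly positive on a given closed convex pointed cone [12], [9, Theorem 3.38]. Without separability this fails even for the usual cone of a Hilbert sequence space. Sublinear and Bishop–Phelps type scalarizations [7, 8] do not remove the obstacle, since a continuous convex strongly increasing function produces a strictly positive functional. The difficulty is also visible in $\mathbb R^d$, where the guarantee given by any convex function deteriorates as $d$ grows.

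Here we show that giving up convexity removes both difficulties. Our first result (Theorem 3.7) is a nonlinear counterpart of the Krein–Rutman theorem. It holds for every closed convex pointed cone in a subspace of a weakly compactly generated space, with no assumption of a base, an interior point, normality or a lattice structure. The second result (Theorem 4.3) says that the increase can be made uniform on the unit ball, for all cones, precisely in superreflexive spaces. The third (Theorem 4.4) finds the best dimension-free modulus of increase in Hilbert spaces, up to a polynomial factor: it is $e^{-\pi/\varepsilon}$. The upper and lower bounds are already meaningful for finitely many linear criteria in a Euclidean space. To our knowledge, these three results are new. They are existence theorems, and we do not claim that the functions are cheap to evaluate.

The paper is organized as follows. Section 2 states the problem. Section 3 presents the obstructions and the existence theorem, and Section 4 treats uniform increase. Section 5 gives the method and its convergence analysis. Section 6 answers the question on the whole frontier for compact feasible sets. Section 7 contains final remarks.

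## 2 The problem and the penalty-type functions

Let $Y$ be a real Banach space with closed unit ball $B$. An *ordering cone* is a closed convex cone $K\subset Y$, $K\ne\{0\}$, with $K\cap(-K)=\{0\}$. We write $u\le v$ if $v-u\in K$.

Given a metric space $X$, a continuous map $f:X\to Y$ and a nonempty closed set $D\subset X$, we consider
$$
\text{minimize } f(x)\quad\text{subject to } x\in D. \tag{1}
$$
A point $x^*\in D$ is *efficient* if no $x\in D$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. The image of the set of efficient points is the *efficient frontier*.

**Definition 2.1.** *A vector external penalty function for $D$ is a continuous map $P:X\to K$ that vanishes exactly on $D$.*

An example is $P(x)=\operatorname{dist}(x,D)\,e$, with $e\in K\setminus\{0\}$.

We measure improvements with the function
$$
p(u):=\operatorname{dist}(u,-K)=\max_{\varphi\in L}\varphi(u),\qquad L:=\{\varphi\in Y^*:\ \|\varphi\|\le1,\ \varphi\ge0\text{ on }K\}.
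$$
The equality follows from the Hahn–Banach theorem. The function $p$ is sublinear and $1$-Lipschitz, and $u\le v$ implies $p(u)\le p(v)$. It vanishes exactly on $-K$, so it is positive on $K\setminus\{0\}$. Thus, for $u\le v$, the number $p(v-u)$ is the largest gain in a normalized criterion when $v$ is replaced by $u$.

The cone is *normal* if $\|k\|\le C\,p(k)$ for some $C\ge1$ and all $k\in K$.

## 3 Auxiliary functions

### 3.1 Assumptions on auxiliary functions

**Definition 3.1.** *A function $\Phi:Y\to\mathbb R$ is increasing if $u\le v$ implies $\Phi(u)\le\Phi(v)$. It is strongly increasing if, in addition, the inequality is strict when $u\ne v$. A strong auxiliary function is a continuous, subadditive, strongly increasing function $\Phi$ with $\Phi\ge p$.*

For the Euclidean space $\mathbb R^m$ with $K=\mathbb R^m_+$, such a function is both of $s$-type and $s$-subadditive in the terminology of [6].

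Strong increase cannot be dispensed with. If $u\le v$, $u\ne v$ and $\Phi(v)\le\Phi(u)$, then $v$ minimizes $\Phi$ on $\{u,v\}$ without being efficient. The other requirements are easy to arrange.

**Lemma 3.2.** *If $\Psi:Y\to[0,1]$ is continuous and strongly increasing, then $\Phi:=p+\Psi+1$ is a strong auxiliary function.*

*Proof.* Only subadditivity needs checking, and $\Phi(u+v)\le p(u)+p(v)+2\le\Phi(u)+\Phi(v)$. $\square$

### 3.2 Examples of obstructions

**Example 3.3.** Let $\Phi$ be continuous, quasiconvex and strongly increasing. The open convex set $\{\Phi<\Phi(0)\}$ contains $-K\setminus\{0\}$ and misses $0$. Separating it from $0$ gives a continuous functional that is positive on $K\setminus\{0\}$. For the usual cone of $\ell_2(\Gamma)$ with $\Gamma$ uncountable there is no such functional, because each functional has countable support.

In the Euclidean space $\mathbb R^d$ with the usual cone, let $\Phi$ be convex and $1$-Lipschitz. A subgradient at $0$ has a coordinate of modulus at most $d^{-1/2}$. For this coordinate, $\Phi(0)-\Phi(-\varepsilon e_i)\le\varepsilon/\sqrt d$.

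**Example 3.4.** In $\ell_1(\omega_1)$, let $K$ consist of those $y$ with $\sum_{\beta\ge\alpha}y_\beta\ge0$ for all $\alpha<\omega_1$. This is an ordering cone, and the unit vectors satisfy $e_\alpha\le e_\beta$ for $\alpha<\beta$. Since $\mathbb R$ contains no strictly increasing $\omega_1$-sequence, no strongly increasing function exists, continuous or not. The same cone can be placed in any space containing $\ell_1(\omega_1)$, such as $\ell_\infty$, $L^\infty[0,1]$ or $C[0,1]^*$.

A Banach space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces, reflexive spaces, $c_0(\Gamma)$ and $L^1(\mu)$ with $\mu$ $\sigma$-finite are WCG. A larger standard class is that of *weakly Lindelöf determined* spaces [1]. These have a linearly dense subset on which every continuous functional has countable support. The next example, based on a tree of Kurepa (see [18]), shows that this class is too large for our purpose.

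**Example 3.5.** Let $\mathcal T$ be the set of well-ordered subsets of $\mathbb R$, with $t\preceq s$ if $t$ is an initial segment of $s$. Let $u_t\in\ell_\infty(\mathcal T)$ be the indicator of $\{s:t\preceq s\}$. Let $Y$ be the closed span of these vectors, ordered pointwise.

Incomparable elements of $\mathcal T$ give disjointly supported vectors. Hence, for $\varphi\in Y^*$, the antichains in $\{t:|\varphi(u_t)|>1/n\}$ have at most $n\|\varphi\|$ elements. By Dilworth's theorem this set is a finite union of chains, and chains in $\mathcal T$ are countable. So $Y$ is weakly Lindelöf determined.

If $\Phi$ were strongly increasing, $g(t):=-\Phi(u_t)$ would be strictly increasing on $\mathcal T$. The recursion $t_\alpha:=\{g(t_\beta):\beta<\alpha\}$ would then produce a strictly increasing $\omega_1$-sequence of reals, which is impossible.

### 3.3 Existence of auxiliary functions

We first reduce the problem to a covering property. It is modeled on the countable covers by sets of small local diameter used in renorming theory [11, 15].

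**Lemma 3.6.** *Let $A_1,A_2,\dots$ be subsets of $Y$. Suppose that, for all $v\in Y$ and $\varepsilon>0$, there are $n$ and $\delta>0$ such that $v\in A_n$ and*
$$
a\in A_n,\quad p(a-v)<\delta\quad\Longrightarrow\quad p(v-a)\le\varepsilon. \tag{2}
$$
*Then there is a $1$-Lipschitz strongly increasing function $\Psi:Y\to[0,1]$.*

*Proof.* Put
$$
d_n(u):=\min\Big\{1,\inf_{a\in A_n}p(a-u)\Big\},\qquad \Psi:=1-\sum_{n\ge1}2^{-n}d_n .
$$
Each $-d_n$ is increasing and $1$-Lipschitz.

Let $u\le v$ with $u\ne v$, and take $n,\delta$ for $v$ and $\varepsilon:=p(v-u)/2$. Then $d_n(v)=0$. Let $a\in A_n$. If $p(a-v)\ge\delta$, then $p(a-u)\ge\delta$. Otherwise (2) gives $p(a-u)\ge p(v-u)-p(v-a)\ge\varepsilon$. So $d_n(u)>0$, and $\Psi(u)<\Psi(v)$. $\square$

A norm is *locally uniformly rotund* (LUR) if
$$
\tfrac12\|z\|^2+\tfrac12\|z_n\|^2-\|\tfrac12(z+z_n)\|^2\to0
$$
implies $z_n\to z$. We use two classical results.

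- For each WCG space $Y$ there are a reflexive space $Z$ and a bounded operator $T:Z\to Y$ with dense range [4].
- Each reflexive space has an equivalent LUR norm [19].

**Theorem 3.7.** *Let $Y$ be a closed subspace of a WCG Banach space, and let $K\subset Y$ be an ordering cone. Then there is a $1$-Lipschitz strongly increasing function $\Psi:Y\to[0,1]$. Consequently, $K$ admits a $2$-Lipschitz strong auxiliary function.*

*Proof.* Since $K$ is also an ordering cone in the larger space, we may assume that $Y$ is WCG. Take $T:Z\to Y$ as above. Give $Z$ an LUR norm, and take an equivalent LUR norm $|\cdot|$ on $Z^*$ that dominates the dual norm. As $T^*$ is injective,
$$
d(\varphi,\psi):=|T^*(\varphi-\psi)|
$$
is a metric on $L$. It satisfies $|(\varphi-\psi)(Tz)|\le d(\varphi,\psi)\|z\|$.

We will describe an approximation procedure for a point $v$ by finitely many rational data. Nearly comparable points with the same data will run through the same procedure, and this will give (2). In Steps 1 and 2, a rational $\eta>0$ and an integer $R\ge1$ are fixed.

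*Step 1: a stable choice of functionals.* Choose $\beta>0$ with $\beta|T^*\varphi|^2\le\eta$ on $L$. Put
$$
G(\varphi,w):=\varphi(w)-\beta|T^*\varphi|^2,\qquad g(w):=\max_{\varphi\in L}G(\varphi,w).
$$
The set $L$ is convex and weak$^*$ compact, and $G(\cdot,w)$ is strictly concave and weak$^*$ upper semicontinuous. So the maximum is attained at a unique point $\chi(w)$. We have
$$
p(w)-\eta\le g(w)\le\chi(w)(w)\le p(w). \tag{3}
$$

We claim that, for every $w\in Y$ and every integer $l\ge1$, there is $\delta>0$ such that
$$
|g(w')-g(w)|<\delta,\quad \min\{p(w'-w),\,p(w-w')\}<\delta\quad\Longrightarrow\quad d(\chi(w'),\chi(w))<1/l. \tag{4}
$$
Write $\varphi=\chi(w)$, $\varphi'=\chi(w')$ and
$$
\Delta:=\tfrac12|T^*\varphi|^2+\tfrac12|T^*\varphi'|^2-|\tfrac12T^*(\varphi+\varphi')|^2 .
$$
If $p(w'-w)<\delta$, then $G(\varphi',w)\ge g(w')-\delta\ge g(w)-2\delta$. Therefore
$$
g(w)\ge G\big(\tfrac12(\varphi+\varphi'),w\big)\ge g(w)-\delta+\beta\Delta ,
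$$
and $\Delta\le\delta/\beta$. If $p(w-w')<\delta$, exchanging $w$ and $w'$ gives the same bound. The LUR property at $T^*\varphi$ now yields (4) for small $\delta$.

*Step 2: records.* There are families $\mathcal N_1,\mathcal N_2,\dots$ of nonempty subsets of $L$ with the following properties:

- together they cover $L$;
- each member has $d$-diameter at most $r:=\eta/R$;
- distinct members of $\mathcal N_l$ are at distance at least $1/l$.

This is Stone's construction. Well-order $L$, and let $\mathcal N_l$ consist of the nonempty sets of the form
$$
\{\psi\in L:\ d(\psi,\varphi)\le r/2-1/l,\ \ d(\psi,\varphi')\ge r/2\text{ for all }\varphi'\text{ preceding }\varphi\},\qquad\varphi\in L.
$$
Fix a representative of each member of each family.

A *record* is a sequence of triples $(l_j,I_j,r_j)$, $j=0,1,\dots$. Here $l_j$ is a positive integer, $I_j$ is an open interval with rational endpoints, and $r_j$ is rational. A point $a\in Y$ *follows* the record if the following recursion can be carried out for each of its entries.

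1. With $\psi_0,\dots,\psi_{j-1}$ already defined, the set
$$
C_j:=\{z\in Z:\ |\psi_i(Tz)-r_i|\le\eta\text{ for all }i<j\}
$$
is nonempty. Let $z_j$ be its unique point of least norm.
2. The vector $w_j:=(-1)^j(a-Tz_j)$ satisfies $g(w_j)\in I_j$.
3. The functional $\chi(w_j)$ lies in a member of $\mathcal N_{l_j}$. Let $\psi_j$ be the representative of that member.

For each $\eta$, each $R$ and each finite record, consider the set of all points that follow the record. This is a countable collection of sets. We verify that it satisfies the hypothesis of Lemma 3.6.

*Step 3: the record of a point.* Let $v\in Y$ and $\varepsilon>0$. Choose a rational $\eta\in(0,\varepsilon/16]$, a point $\bar z$ with $\|T\bar z-v\|\le\eta$, and an integer $R\ge\max\{1,\|\bar z\|\}$.

We build an infinite record followed by $v$, keeping $\bar z\in C_j$ for all $j$. Once $w_j$ is known, choose $l_j$ so that a member of $\mathcal N_{l_j}$ contains $\chi(w_j)$. This determines $\psi_j$. Let $\delta_j$ be given by (4) for $w_j$ and $l_j$. Choose $I_j\ni g(w_j)$ of length less than $\min\{\delta_j,\eta\}$, and choose $r_j$ within $\eta$ of $\psi_j(T\bar z)$.

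The sets $C_j$ are closed, convex and decreasing. Let $z_\infty$ be the point of least norm in their intersection, so that $\|z_j\|\le\|z_\infty\|\le R$. The norms $\|z_j\|$ are nondecreasing, and any weak cluster point of $\{z_j\}$ lies in the intersection. Hence $\|z_j\|\to\|z_\infty\|$. Also $\frac12(z_j+z_\infty)\in C_j$, so this midpoint has norm at least $\|z_j\|$. The LUR property gives $z_j\to z_\infty$.

Both $\bar z$ and $z_\infty$ lie in $C_{j+1}$, so $|\psi_j(T(\bar z-z_\infty))|\le2\eta$. Moreover, $d(\chi(w_j),\psi_j)\le\eta/R$ and $\|\bar z-z_\infty\|\le2R$. By (3),
$$
p(w_j)\le\eta+|\chi(w_j)(v-Tz_j)|\le2\eta+|\chi(w_j)(T(\bar z-z_\infty))|+o(1)\le6\eta+o(1).
$$
Passing to the limit along even and odd indices, we get $p(\pm(v-Tz_\infty))\le6\eta$. Thus there is an odd $J$ with
$$
p(v-Tz_J)\le7\eta,\qquad p(Tz_J-v)\le7\eta. \tag{5}
$$

*Step 4: verification of (2).* Let $A$ be the set of points that follow the entries $0,\dots,J$ of this record, and put $\delta:=\min_{j\le J}\delta_j$. Then $v\in A$. Take $a\in A$ with $p(a-v)<\delta$, and mark the objects in its recursion with primes.

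Suppose that $\psi_i'=\psi_i$ for all $i<j$. Then $z_j'=z_j$ and $w_j'-w_j=\pm(a-v)$. Both $g(w_j')$ and $g(w_j)$ lie in $I_j$, so (4) gives $d(\chi(w_j'),\chi(w_j))<1/l_j$. The two functionals therefore lie in the same member of $\mathcal N_{l_j}$, and $\psi_j'=\psi_j$.

By induction, $z_J'=z_J$. From (3) and (5),
$$
p(Tz_J-a)\le g(w_J')+\eta\le g(w_J)+2\eta\le9\eta .
$$
Hence $p(v-a)\le7\eta+9\eta\le\varepsilon$. Lemmas 3.6 and 3.2 complete the proof. $\square$

## 4 Uniformly increasing auxiliary functions

Subproblems are usually solved only approximately. We therefore need to know how much an auxiliary function must change under an improvement of a given size.

**Definition 4.1.** *For $0<\varepsilon\le1$, the modulus of an increasing function $\Psi$ is*
$$
\mu_\Psi(\varepsilon):=\inf\{\Psi(v)-\Psi(u):\ u,v\in B,\ u\le v,\ p(v-u)\ge\varepsilon\}.
$$
*The function is uniformly increasing if it is bounded on $B$ and $\mu_\Psi(\varepsilon)>0$ for all $\varepsilon$.*

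*An $\varepsilon$-chain of length $N$ is a sequence $u_0\le\dots\le u_N$ in $B$ with $p(u_j-u_{j-1})\ge\varepsilon$ for all $j$. We write $N_K(\varepsilon)$ for the supremum of the lengths of $\varepsilon$-chains.*

### 4.1 Moduli and chains

The next proof takes a supremum over paths, in the manner of Rockafellar's potential for a cyclically monotone operator [16].

**Proposition 4.2.** *Let $K$ be an ordering cone in a Banach space $Y$.*

1. *If $\Psi$ is increasing with oscillation at most $M$ on $B$, and there is an $\varepsilon$-chain of length $N\ge1$, then $\mu_\Psi(\varepsilon)\le M/N$.*
2. *If $N_K$ is finite everywhere, there is a $1$-Lipschitz strongly increasing function $\Psi:Y\to[0,1]$ with*
$$
\mu_\Psi(\varepsilon)\ge\frac{\varepsilon^3}{24\,\big(1+N_K(\varepsilon/(1+2\varepsilon))\big)},\qquad 0<\varepsilon\le1 .
$$

*Proof.* Item 1 follows by adding the increments along the chain.

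For item 2, fix $n\ge1$ and put $M_n:=1+N_K(1/(n+1))$. A *path* is a finite sequence of pairs $(a_j,b_j)\in B\times B$, $j=1,\dots,N$, with $a_j\le b_j$ and $p(b_j-a_j)\ge1/n$. Its *cost* is $\sum_{j<N}p(b_j-a_{j+1})$.

We claim that a path with $M_n$ pairs costs at least $1/n$. Otherwise we can write $a_{j+1}-b_j=k_j+y_j$, with $k_j\in K$ and $\sum_j\|y_j\|<1/n$. Subtract $y_1+\dots+y_{j-1}$ from both $a_j$ and $b_j$. The resulting points lie in $(1+1/n)B$ and satisfy
$$
a_1'\le b_1'\le a_2'\le b_2'\le\cdots .
$$
After division by $1+1/n$, the points $a_1',b_1',b_2',\dots,b_{M_n}'$ form a $1/(n+1)$-chain of length $M_n$. This contradicts the definition of $M_n$.

Put $\tau:=1/(nM_n)$. Let $\Psi_n(u)$ be the supremum of $0$ and of the numbers
$$
N\tau-\text{cost}-p(b_N-u)
$$
over all paths. By the claim, a path with $N$ pairs costs at least $\lfloor N/M_n\rfloor/n$. Hence $0\le\Psi_n\le1/n$. The function $\Psi_n$ is increasing and $1$-Lipschitz.

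Suppose that $u,v\in B$, $u\le v$ and $p(v-u)\ge1/n$. The pair $(u,v)$ is itself a path, and it can be appended to any path. Therefore $\Psi_n(v)\ge\Psi_n(u)+\tau$.

Define
$$
\Psi(u):=\sum_{s\ge1}2^{-s}\sum_{n\ge1}\frac{\Psi_n(u/s)}{n(n+1)} .
$$
This function is $1$-Lipschitz and takes values in $[0,1]$. It is strongly increasing, because any two points lie in $sB$ for some $s$.

For the modulus, keep only the term with $s=1$ and $n=\lceil1/\varepsilon\rceil$. This gives $\mu_\Psi(\varepsilon)\ge1/(2n^2(n+1)M_n)$. The stated bound follows from $n\le2/\varepsilon$ and $n+1\le(1+2\varepsilon)/\varepsilon\le3/\varepsilon$. $\square$

### 4.2 Superreflexive spaces

A Banach space is *superreflexive* if all its ultrapowers are reflexive. This is equivalent to having an equivalent uniformly convex norm [5].

We use the following theorem of James [10] (see also [2]). If a space is not superreflexive, then for every $N$ there are vectors $x_1,\dots,x_N$ and functionals $\varphi_1,\dots,\varphi_N$, all of norm at most $1$, such that
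$$
\varphi_i(x_j)=\tfrac12\ \text{ for } i\le j,\qquad\varphi_i(x_j)=0\ \text{ for } i>j. \tag{6}
$$

**Theorem 4.3.** *For a Banach space $Y$, the following statements are equivalent.*

1. *$Y$ is superreflexive.*
2. *There is a positive function $\mu$ on $(0,1]$ such that every ordering cone in $Y$ admits a $1$-Lipschitz strongly increasing function $\Psi:Y\to[0,1]$ with $\mu_\Psi\ge\mu$.*
3. *Every ordering cone in $Y$ admits a uniformly increasing function.*

*If they hold and $K$ is normal, then $\Psi$ can be chosen with $\mu_\Psi(\varepsilon)\ge c\,\varepsilon^q$, where $c,q>0$ depend on $Y$ and $K$.*

*Proof.* $1\Rightarrow2$. By Proposition 4.2, it suffices to bound $N_K(\varepsilon)$ independently of $K$. Given an $\varepsilon$-chain, choose $\varphi_i\in L$ with $\varphi_i(u_i-u_{i-1})\ge\varepsilon$. Then
$$
j\mapsto\varphi_i(u_j)\ \text{ is nondecreasing},\qquad\varphi_i(u_i)\ge\varphi_i(u_{i-1})+\varepsilon . \tag{7}
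$$
Suppose that chains of every length occur, possibly for different cones. In an ultrapower of $Y$ we then obtain infinite bounded sequences $\{u_j\}$ and $\{\varphi_i\}$ satisfying (7).

The ultrapower is reflexive. Along a free ultrafilter on $\mathbb N$, let $u$ be the weak limit of $u_j$, let $\varphi$ be the weak$^*$ limit of $\varphi_i$, and let $\gamma$ be the limit of $\varphi_i(u_{i-1})$.

By (7), $\varphi_i(u)\ge\varphi_i(u_{i-1})+\varepsilon$, so $\varphi(u)\ge\gamma+\varepsilon$. On the other hand, $\varphi_i(u_j)\le\varphi_i(u_{i-1})$ for $i>j$. Thus $\varphi(u_j)\le\gamma$ for all $j$, and $\varphi(u)\le\gamma$. This is a contradiction.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that $Y$ is not superreflexive. Then no closed subspace of finite codimension is superreflexive.

We choose successively subspaces $E_N$, each spanned by a system $x_1^N,\dots,x_N^N$ as in (6), with functionals $\varphi_i^N$. After choosing $E_N$, take finitely many norm-one functionals such that every $y\in E_1+\dots+E_N$ has $|\varphi(y)|\ge\|y\|/2$ for one of them. Choose all later subspaces inside the kernels of these functionals.

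Then $\{E_N\}$ is a Schauder decomposition of its closed span $Y_0$, and the coordinate projections $Q_N$ have norm at most $4$. The set
$$
K:=\{y\in Y_0:\ \varphi_i^N(Q_Ny)\ge0\text{ for all }N\text{ and all }i\le N\}
$$
is an ordering cone, since $\varphi_1^N,\dots,\varphi_N^N$ separate the points of $E_N$.

Put $x_0^N:=0$. By (6), $x_j^N-x_{j-1}^N\in K$. Applying $\varphi_j^N\circ Q_N$ shows that its distance to $-K$ is at least $1/8$. Thus $N_K(1/8)=\infty$, and item 1 of Proposition 4.2 excludes a uniformly increasing function.

Finally, let $Y$ be superreflexive and let $K$ be normal with constant $C$. Put $M:=2+N_K(1/(2C))$. We claim that any sequence $u_0\le\dots\le u_M$ with $p(u_j-u_{j-1})\ge\varepsilon$ satisfies $p(u_M-u_0)\ge2\varepsilon$. Otherwise $\|u_j-u_0\|<2C\varepsilon$ for all $j$, and the points $(u_j-u_0)/(2C\varepsilon)$ form a $1/(2C)$-chain of length $M$.

Iterating, an $\varepsilon$-chain of length $M^s$ forces $2^s\varepsilon\le2$. Hence $N_K(\varepsilon)\le M(2/\varepsilon)^{\log_2M}$, and Proposition 4.2 gives the last assertion. $\square$

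### 4.3 Hilbert spaces

The next result rests on the logarithmic growth of triangular truncation, discovered by Kwapień and Pełczyński [13]. The coefficient $1/\pi$ in that growth is known (see Mathias [14]). We give the two Fourier computations that are needed here.

**Theorem 4.4.** *There is an absolute constant $c>0$ for which the following statements hold.*

1. *Every ordering cone in a Hilbert space $Y$ admits a $1$-Lipschitz strongly increasing function $\Psi:Y\to[0,1]$ with*
$$
\mu_\Psi(\varepsilon)\ge c\,\varepsilon^4e^{-\pi/\varepsilon},\qquad0<\varepsilon\le1 .
$$
2. *There is an ordering cone in $\ell_2$ such that every increasing function $\Psi$ with oscillation at most $M$ on $B$ satisfies*
$$
\mu_\Psi(\varepsilon)\le2e^3M\,e^{-\pi/\varepsilon},\qquad0<\varepsilon\le1 .
$$
*For each fixed $\varepsilon$, a simplicial cone in a finite-dimensional Euclidean space has the same property.*

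*Proof.* 1. Take an $\varepsilon$-chain of length $N\ge1/\varepsilon$, with functionals $\varphi_i$ as in (7). Put $H:=\lceil\varepsilon N\rceil\le2\varepsilon N$. Extend the chain by setting $u_j:=u_0$ for $-H<j<0$, $u_j:=u_N$ for $N<j<N+H$, and $u_j:=0$ for all other integers $j$. Define
$$
w_i:=\sum_{r=1}^Hc_r\,(u_{i+r-1}-u_{i-r}),\qquad c_r:=\frac2{2r-1}\Big(1-\frac{2r-1}{2H}\Big)>0 .
$$
For $1\le i\le N$, relation (7) gives
$$
\|w_i\|\ge\varphi_i(w_i)\ge\varepsilon\sum_{r=1}^Hc_r\ge\varepsilon\big(\log(2H+1)-1\big).
$$

The map $\{u_j\}\mapsto\{w_i\}$ is a convolution on $\mathbb Z$. Its Fourier multiplier at frequency $2t$ has modulus
$$
2\Big|\sum_{r=1}^Hc_r\sin((2r-1)t)\Big|.
$$
The sum is a Fejér mean of the Fourier series of $\frac\pi2\operatorname{sign}(\sin t)$, so the multiplier is bounded by $\pi$. Plancherel's identity yields $\sum_i\|w_i\|^2\le\pi^2(N+2H)$.

Combining the two estimates,
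$$
\varepsilon\big(\log(2\varepsilon N)-1\big)\le\pi\sqrt{1+2H/N}\le\pi(1+2\varepsilon).
$$
Thus $N_K(\varepsilon)\le e^{2\pi+1}\varepsilon^{-1}e^{\pi/\varepsilon}$, a bound which also covers chains shorter than $1/\varepsilon$. Now apply item 2 of Proposition 4.2, noting that $(1+2\varepsilon)/\varepsilon=1/\varepsilon+2$.

2. Fix $N\ge1$. Let $\sigma$ be the $2N$-periodic sequence equal to $-1$ on $\{-N,\dots,-1\}$ and to $1$ on $\{0,\dots,N-1\}$. Summing a geometric series gives
$$
\sigma(k)=\sum_q\alpha_q\,e^{\mathrm i\pi qk/N},\qquad|\alpha_q|=\frac1{N\sin(\pi q/(2N))},
$$
where $q$ runs over the odd integers between $0$ and $2N$. Since $1/\sin t\le1/t+1/(\pi-t)$ on $(0,\pi)$,
$$
A:=\sum_q|\alpha_q|\le\frac4\pi\sum_q\frac1q\le\frac2\pi\,(3+\log N).
$$

Regard $\mathbb C^N$ as a real Hilbert space, and consider the unit vectors
$$
b_j:=A^{-1/2}\big(\alpha_q|\alpha_q|^{-1/2}e^{\mathrm i\pi qj/N}\big)_q,\qquad a_l:=A^{-1/2}\big(|\alpha_q|^{1/2}e^{\mathrm i\pi ql/N}\big)_q .
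$$
They satisfy $\langle b_j,a_l\rangle=\sigma(j-l)/A$. Hence, for $1\le j,l\le N$, the number $\langle b_j-b_{j-1},a_l\rangle$ equals $2/A$ if $j=l$ and $0$ otherwise. In particular, $a_1,\dots,a_N$ are linearly independent.

Let $E_N$ be their real span, and let
$$
K_N:=\{k\in E_N:\ \langle k,a_l\rangle\ge0\text{ for }l=1,\dots,N\}.
$$
This is a simplicial cone. The orthogonal projections of $b_0,\dots,b_N$ onto $E_N$ form a $\pi/(3+\log N)$-chain of length $N$.

For $N:=\lfloor e^{\pi/\varepsilon-3}\rfloor\ge\frac12e^{\pi/\varepsilon-3}$, this is an $\varepsilon$-chain, and item 1 of Proposition 4.2 gives the bound. To cover all $\varepsilon$ at once, take the $\ell_2$-sum of the spaces $E_N$, with the product of the cones $K_N$. $\square$

## 5 The external penalty method and its convergence analysis

Take a vector external penalty function $P$, a strong auxiliary function $\Phi$, positive parameters $\rho_k\to\infty$, and positive tolerances $\delta_k\to0$. The method chooses points $x^k\in X$ with
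$$
\Phi\big(f(x^k)+\rho_kP(x^k)\big)\le\inf_{x\in X}\Phi\big(f(x)+\rho_kP(x)\big)+\delta_k . \tag{8}
$$
This is the iteration of [6], with inexact subproblems. Since $\Phi\ge0$, the iterates always exist.

**Theorem 5.1.** *Let $\{x^k\}$ satisfy (8).*

1. *Every accumulation point of $\{x^k\}$ minimizes $\Phi\circ f$ on $D$, and so is efficient for (1).*
2. *Suppose that $\Phi=p+\Psi+1$ as in Lemma 3.2 and that $f(X)\subset B$. Then $p(P(x^k))\le(4+\delta_k)/\rho_k$. Moreover, if $\mu_\Psi(\varepsilon)>\delta_k$, then*
$$
x\in D,\quad f(x)\le f(x^k)\quad\Longrightarrow\quad p\big(f(x^k)-f(x)\big)<\varepsilon . \tag{9}
$$

*Proof.* Put $v^*:=\inf_D\Phi\circ f$. As $P$ vanishes on $D$, the left side of (8) is at most $v^*+\delta_k$. Since $\Phi$ is increasing and $\Phi\ge p$, we obtain
$$
\Phi(f(x^k))\le v^*+\delta_k,\qquad\rho_k\,p(P(x^k))\le v^*+\delta_k+\|f(x^k)\|. \tag{10}
$$
At an accumulation point $\bar x$, the second inequality gives $p(P(\bar x))=0$. So $P(\bar x)\in K\cap(-K)$, and $\bar x\in D$. The first inequality gives $\Phi(f(\bar x))\le v^*$. This proves item 1.

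In item 2 we have $v^*\le3$, so (10) gives the bound on $p(P(x^k))$. If $x\in D$ and $f(x)\le f(x^k)$, then
$$
\Psi(f(x^k))-\Psi(f(x))\le\Phi(f(x^k))-\Phi(f(x))\le\delta_k .
$$
The definition of $\mu_\Psi$ yields (9). $\square$

**Corollary 5.2.** *Let $K$ be an ordering cone in a closed subspace $Y$ of a WCG space. There is a $2$-Lipschitz auxiliary function, independent of the problem, for which all accumulation points of the method are efficient. For problems with $f(X)\subset B$, it can be chosen so that the following statements also hold.*

1. *If $Y$ is superreflexive, then (9) holds for large $k$ with $\varepsilon=\varepsilon_k\to0$, where $\varepsilon_k$ depends only on $Y$ and $\delta_k$.*
2. *If $Y$ is a Hilbert space, one can take $\varepsilon_k=(\pi+o(1))/\log(1/\delta_k)$, uniformly in the cone and the dimension.*

*Proof.* Combine Theorem 5.1 with Theorems 3.7, 4.3 and 4.4. $\square$

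The constant $\pi$ in item 2 cannot be lowered by any choice of $2$-Lipschitz auxiliary functions. Indeed, for the cone of Theorem 4.4 there are $u\le v$ in $B$ with $p(v-u)\ge\varepsilon$ and $\Phi(v)-\Phi(u)\le8e^3e^{-\pi/\varepsilon}$. Take $X=D=\{u,v\}$ and let $f$ be the identity. Then $v$ satisfies (8) with this tolerance.

### 5.1 Comparison with other scalarizations

The Gerstewitz functional and the oriented distance (see [3]) are convex and increasing. In general they are not strongly increasing, and they guarantee only weak efficiency. Example 3.3 shows that no continuous convex function can replace the one in Theorem 3.7. It also shows that no convex $1$-Lipschitz function has a dimension-free modulus.

For a single problem with separable $X$, one can apply the Krein–Rutman theorem to the closed span of $f(X)$. The resulting functional depends on the problem and carries no uniform modulus. The function in Corollary 5.2 serves all problems with values in $(Y,K)$.

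## 6 Families of auxiliary functions

Scalar representations of individual efficient points are classical [17], and parametrized representations were studied by Wierzbicki [21]. We now determine when a continuous family of strong auxiliary functions retrieves the whole frontier.

**Theorem 6.1.** *Let $K$ be an ordering cone in a closed subspace $Y$ of a WCG space. Let $D$ be compact, and let $E$ be the efficient frontier of (1). The following statements are equivalent.*

1. *$E$ is $\sigma$-compact.*
2. *There is a family $\{\Phi_\omega\}_{\omega\in\mathbb R}$ of strong auxiliary functions, jointly continuous in $(\omega,u)$, such that each $y\in E$ is the unique minimizer of some $\Phi_\omega$ on $f(D)$.*
3. *There is a jointly continuous family of strongly increasing functions, indexed by a $\sigma$-compact metric space, such that each $y\in E$ minimizes some member on $f(D)$.*

*Proof.* Clearly $2\Rightarrow3$. Under item 3, all minimizers belong to $E$, and those obtained from a compact set of parameters form a compact set. So $3\Rightarrow1$.

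Assume item 1, and write $E=\bigcup_{l\ge1}E_l$ with each $E_l$ compact and nonempty. Take $\Psi$ from Theorem 3.7, and put
$$
s_l(t):=\sup\{\Psi(y)-\Psi(u):\ y\in E_l,\ u\in f(D),\ p(u-y)\le t\},\qquad t\ge0 .
$$
This function is bounded and nondecreasing. For $y\in E$ and $u\in f(D)$, the equality $p(u-y)=0$ forces $u=y$. By compactness, $s_l(t)\to0$ as $t\downarrow0$.

Let $\zeta_l(t)$ be the sum of $t$ and the least concave majorant of $s_l$. It is continuous, increasing and subadditive, and $\zeta_l(0)=0$. For $y\in E_l$, define
$$
\Phi^{l,y}(u):=\zeta_l(p(u-y))+\zeta_l(p(y))+\Psi(u)+1 .
$$
This function is continuous and strongly increasing, and it dominates $p$. It is subadditive because $u+v-y=(u-y)+(v-y)+y$ and $0\le\Psi\le1$. For $u\in f(D)\setminus\{y\}$,
$$
\Phi^{l,y}(u)-\Phi^{l,y}(y)\ge p(u-y)>0 ,
$$
so $y$ is its unique minimizer on $f(D)$.

Take a Cantor set $C_l\subset[2l,2l+1]$ and a continuous surjection $y_l:C_l\to E_l$. Put $\Phi_\omega:=\Phi^{l,y_l(\omega)}$ for $\omega\in C_l$. Extend the family affinely over the bounded gaps of the closed set $\bigcup_lC_l$, and constantly to its left.

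The estimate $\sup_u|\Phi^{l,y}(u)-\Phi^{l,y'}(u)|\le2\zeta_l(\|y-y'\|)$ shows that the family is jointly continuous. Convex combinations of strong auxiliary functions are again strong auxiliary functions. This proves item 2. $\square$

Suppose that $X$ is compact, as in the local method of [6], and take the family in item 2. By Theorem 5.1, every parameter leads only to efficient accumulation points, and each $y\in E$ is the limit of $\{f(x^k)\}$ for some parameter.

Semialgebraic frontiers are $\sigma$-compact, so the theorem applies to them. Smoothness of the data is not enough.

**Example 6.2.** Let $C$ be the middle-thirds Cantor set. Let $b\ge0$ be a $C^\infty$ function on $[0,1]$ that is positive exactly on the open left halves of the gaps of $C$. Take $D=[0,1]$, $K=\mathbb R^2_+$ and
$$
f(x):=\Big(x,\,-\int_0^xb(t)\,dt\Big).
$$
A point of $C$ is efficient if and only if it is not the right endpoint of a gap. These endpoints form a countable dense subset of $C$. By Baire's theorem, their complement in $C$ is not $\sigma$-compact. Since $f$ is a homeomorphism onto its image, the frontier is not $\sigma$-compact either. No family as in Theorem 6.1 exists.

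## 7 Final remarks

The strong version of the external penalty method extends to every ordering cone in a subspace of a WCG space, including cones that have no strictly positive weights. Guarantees that are uniform over all cones are available exactly in superreflexive spaces. In Hilbert spaces the best such guarantee is logarithmic in the tolerance, with constant $\pi$, while each normal cone admits a power-type guarantee.

Several questions remain open. We have not characterized the Banach spaces in which every ordering cone admits a continuous strongly increasing function. This class contains the subspaces of WCG spaces and, by Example 3.5, omits some weakly Lindelöf determined spaces. We also do not know the exact polynomial factor in Theorem 4.4, or the optimal modulus in $L^q$ for $q\ne2$. Finally, it would be useful to find a function that has the modulus of Theorem 4.4 and can be evaluated efficiently for polyhedral cones.
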